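# Exact Conductance Peak Distributions in the Spin–Orbit Crossovers of Random Matrix Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact width and conductance peak distributions are derived for a Coulomb-blockaded chaotic quantum dot whose spin-rotation symmetry is partially broken. The dot is modeled by a Gaussian orthogonal or unitary matrix with a spin-dependent Gaussian perturbation of any fixed strength on the scale of the level spacing. The random terms must leave no symmetry intact other than Kramers degeneracy. A Zeeman term is allowed when they also break time-reversal symmetry. The results hold at the band center, in the limit of large matrix size, for any finite number of correlated, spin-independent channels. The two leads may be correlated with each other. The distributions are averages over a small matrix whose density is found as an explicit finite-dimensional integral. This also gives the joint distribution of the principal spin $\mathsf g$-factors throughout the orthogonal–symplectic crossover. In the unitary–symplectic crossover the integral is evaluated in closed form.

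## I. Introduction

When a quantum dot is coupled to its leads through tunnel barriers, its low-temperature conductance is a sequence of peaks, each produced by a single level. The height of a peak measures the overlap of one wavefunction with the leads. In a chaotic dot the heights fluctuate strongly, and their distribution reflects the symmetries of the Hamiltonian.

Jalabert, Stone and Alhassid [1] and Prigodin, Efetov and Iida [2] obtained this distribution for one-channel leads, and experiments confirmed it [3]. Alhassid and Lewenkopf [4] treated any number of correlated and non-equivalent channels in the Gaussian orthogonal and unitary ensembles (GOE and GUE), assuming that the two leads are uncorrelated. Eigenvector statistics between these ensembles were found by Sommers and Iida [5] and by Fal'ko and Efetov [6]. Alhassid, Hormuzdiar and Whelan [7] used them to extend Ref. [4] to the GOE–GUE crossover.

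Less is known in the presence of spin–orbit coupling. Held, Eisenberg and Altshuler [8] considered the case in which one spin component is conserved. Ahmadian and Aleiner [9] found the peak distribution for strong coupling, where the symplectic ensemble (GSE) or the GUE applies. Brouwer, Waintal and Halperin [10] showed that an eigenvector in the GOE–GSE crossover is governed by three random numbers, its principal $\mathsf g$-factors. They did not attempt the exact distribution, which would have required a sigma model of $16\times16$ supermatrices. Their work and Refs. [11,12] rely on weak- and strong-coupling arguments and on simulations. We know of no exact result for intermediate coupling.

In this paper we obtain the eigenvector, width and peak distributions for a general class of Gaussian crossovers, at the band center and for matrix size $N\to\infty$. The class is defined by the condition (G) of Section III. It contains the GOE–GSE and GUE–GSE crossovers, anisotropic spin–orbit coupling, and spin–orbit coupling combined with an orbital magnetic field and Zeeman splitting. The GOE–GUE result is recovered as the simplest case.

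Our starting point is the formula for the density of eigenpairs used in Ref. [5], which Fyodorov [13] identified as a Kac–Rice formula. We average determinants by the standard method of anticommuting variables [14]. The reduction to a few invariants of the eigenvector follows Refs. [7,10,15]. The new step is to condition on the eigenvector in a basis where it has only a few nonzero components. No noncompact integration is then needed, and the limit $N\to\infty$ can be taken rigorously.

Section II expresses the conductance in terms of spinor wavefunctions. Section III defines the ensemble and derives the general distributions. Section IV specializes them to the crossovers between Dyson's classes, and Section V discusses their range of application.

## II. Conductance in Quantum Dots with Spin

For $\Gamma\ll kT\ll\Delta$, where $\Delta$ is the level spacing, the height of a peak is proportional to [16]

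$$g=\frac{\Gamma^l\Gamma^r}{\Gamma^l+\Gamma^r}. \tag{1}$$

Here $\Gamma^{l}$ and $\Gamma^r$ are the widths for decay into the two leads. Kramers degeneracy changes only the numerical prefactor [9].

To treat all symmetries together, let $K=\mathbb C$ or $\mathbb H$, of real dimension $\beta=2$ or $4$. The internal space is $\mathcal S=K^d$, regarded as a real Euclidean space of dimension $n=\beta d$. Scalars from $K$ act on the right. The algebra $\mathcal A$ of $d\times d$ matrices over $K$ acts on the left. We view its elements as real $n\times n$ matrices, so that the adjoint is the transpose. A spin-$\frac12$ electron has $(K,d)=(\mathbb H,1)$ with time-reversal symmetry and $(\mathbb C,2)$ without it. A level, or a Kramers doublet, is a line $\psi K$ with $\psi\in\mathcal S^N$ and $|\psi|=1$.

The unperturbed dot is described by a matrix over $F=\mathbb R$ or $\mathbb C$, of real dimension $\beta_0=1$ or $2$. The field $F\subset K$ acts on $\mathcal S$ from the left. This identifies $\mathcal S$ with the row vectors $F^m$, where $m=n/\beta_0$, and $\psi$ with an $N\times m$ matrix $\Psi$ over $F$.

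Let the two leads have $\Lambda$ channels in total, with spin-independent channel vectors forming an $N\times\Lambda$ matrix $\Phi$ over $F$. The partial amplitudes and the channel correlation matrix are

$$\gamma=\Phi^\dagger\Psi,\qquad M=\Phi^\dagger\Phi/N. \tag{2}$$

We keep $M$ fixed and positive definite. The width of a lead is the sum of $|\gamma_c|^2$ over the rows $c$ that belong to it.

## III. Statistical Model

We take the Hamiltonian to be the $N\times N$ block matrix

$$H=W+\frac{V+T}{N},\qquad W_{jk}=\frac{w_{jk}+w_{kj}^T}{\sqrt{2N}},\qquad V_{jk}=\frac{v_{jk}+v_{kj}^T}{\sqrt2}. \tag{3}$$

All the $w_{jk}$ and $v_{jk}$ are independent, and the terms are as follows.

- The $w_{jk}$ are copies of an isotropic Gaussian $w\in F$ with $\mathbb E|w|^2=1$. Thus $W$ is a GOE or GUE matrix with $\Delta=\pi/N$ at the band center.
- The $v_{jk}$ are copies of a centered, possibly degenerate Gaussian $v\in\mathcal A$. Its law is independent of $N$ and invariant under transposition and under multiplication by unit elements of $F$.
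- The Zeeman term $T\in\mathcal A$ is a fixed symmetric element commuting with $F$, repeated along the diagonal.

We assume that the random terms leave no further symmetry:

**(G)** *$F$ and the values of $v$ generate $\mathcal A$ as a real algebra.*

Let $\mathcal T$ be the real span of $F$ and the values of $v$. It is closed under transposition and under multiplication by $F$ on either side. We use (G) through two consequences:

- **(G1)** No nonzero proper subspace of $\mathcal S$ is invariant under $\mathcal T$.
- **(G2)** An operator commuting with $\mathcal T$ is right multiplication by an element of $K$.

For example, spin–orbit coupling is $V=i\sum_a\lambda_aA_a\otimes\sigma_a$, with independent real antisymmetric Gaussian matrices $A_a$. It satisfies (G) with $K=\mathbb H$ if at least two of the $\lambda_a$ are nonzero. If we add a random term that breaks time reversal, such as an orbital field, then (G) holds with $(K,d)=(\mathbb C,2)$, and any Zeeman term is allowed. The Hamiltonian of Ref. [17] for GaAs dots is covered under the same conditions.

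### A. The Partial Amplitudes and the Matrix Q

We choose the phase of $\psi$ uniformly among the unit elements of $K$ and define the $m\times m$ matrix

$$Q=\Psi^\dagger\Psi,\qquad \operatorname{tr}Q=1 .$$

The law of $H$ is invariant under conjugation by $N\times N$ unitary matrices over $F$. Given the energy and $Q$, we may therefore write $\Psi=UQ^{1/2}$, where $U$ is a uniformly distributed orthonormal $m$-frame. A fixed corner of $\sqrt N\,U$ becomes Gaussian as $N\to\infty$. Hence, at fixed $Q$,

$$\gamma\ \longrightarrow\ M^{1/2}ZQ^{1/2} \tag{4}$$

in distribution, where $Z$ is a $\Lambda\times m$ matrix of independent copies of $w$. It remains to find the distribution of $Q$.

### B. The Distribution of Q at Finite N

Suppose that $\det Q>0$. We rotate $\Psi$ so that its first $m$ rows form $Q^{1/2}$ and the others vanish. The rows $\psi_1,\dots,\psi_m$ are then an $F$-basis of $\mathcal S$. Every $\eta\in\mathcal S^m$ can thus be written as $\eta_i=A\psi_i$ with an $F$-linear operator $A$.

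*Nondegeneracy.* The vector $H\psi$ always lies in $\mathcal E_\psi=(\psi\operatorname{Im}K)^\perp$. We claim that it is a nondegenerate Gaussian there. Its last $N-m$ components are independent of each other and of the first $m$, and $W$ makes each of them nondegenerate.

Suppose that $\eta\in\mathcal S^m$ is orthogonal to all fluctuations of the first $m$ components. Varying the block $(i,j)$ gives

$$\langle\psi_i,(A^T\tau+\tau A)\psi_j\rangle=0\qquad\text{for all }\tau\in\mathcal T .$$

Since $F\mathcal TF=\mathcal T$, it follows that $A^T\tau+\tau A=0$. The choice $\tau=1$ gives $A^T=-A$, so $A$ commutes with $\mathcal T$. By (G2), $\eta\in\psi\operatorname{Im}K$, which proves the claim.

*Absence of exceptional levels.* For large $N$, almost surely every eigenvector has $\det Q>0$ and every eigenspace is a single line $\psi K$. We show this by counting dimensions of semialgebraic sets.

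The pairs $(E,\psi)$ with $\operatorname{rank}\Psi=r<m$ form a set of dimension at most $\beta_0rN+O(1)$. Rotate such a $\psi$ into its first $r$ rows. By (G1), each of the other $N-r$ components of $H\psi$ ranges over an $F$-space of dimension at least $r+1$. The equation $H\psi=E\psi$ therefore imposes at least $\beta_0(r+1)(N-r)$ independent linear conditions on $H$. For large $N$ these outnumber the parameters, so such $H$ form a null set.

When $\det Q>0$, the number of conditions is $\dim\mathcal E_\psi=nN-\beta+1$. This equals the dimension of the set of pairs $(E,\psi K)$. Almost every $H$ therefore has finitely many such pairs, which excludes larger eigenspaces.

*The Kac–Rice formula.* Consider a smooth Gaussian field with nondegenerate values and almost surely nondegenerate zeros. The mean density of its zeros is the probability density of the field at zero, multiplied by the conditional mean of the absolute Jacobian ([18], Theorem 6.2). We apply this in local charts to $(E,\psi K)\mapsto(H-E)\psi\in\mathcal E_\psi$. The density of eigenpairs is

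$$\rho_N(E,\psi)\propto p_{H\psi}(E\psi)\;\mathbb E\Big[\det(H-E)\big|_{(\psi K)^\perp}\;\Big|\;H\psi=E\psi\Big], \tag{5}$$

where $p_{H\psi}$ is the density of $H\psi$ on $\mathcal E_\psi$. The determinant is taken over $\mathbb R$ and is nonnegative because $\beta$ is even. The density (5) is continuous in $E$. We denote by $P_N(Q)$ the normalized density of $Q$ that it defines at $E=0$.

*Conditioning.* For a block matrix $L$ with $m$ block columns, put $z(L)=(L\psi)Q^{-1/2}$. This is the unique matrix over $F$ for which $L-z(L)$ annihilates $\psi$. Let $\mathbf v$ be a row of $m$ independent copies of $v$, and let $V_m$ be the leading $m\times m$ part of $V$. Define

$$\zeta=z(\mathbf v),\qquad b=\mathbf v-\zeta, \tag{6}$$

$$z=z(V_m+T),\qquad h=V_m+T-z,\qquad \alpha=Q^{1/2}(z-z^\dagger)Q^{1/2}. \tag{7}$$

At $E=0$, each of the last $N-m$ components of $H\psi=0$ forces the first $m$ entries in that row of $W$ to equal $-\zeta/N$. Up to a constant, it contributes to (5) the factor

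$$(\det Q)^{-\beta_0/2}\;\mathbb E\,e^{-\beta_0|\zeta|^2/2N}.$$

The corresponding entries of $NH$ become $b$, with its law reweighted by $e^{-\beta_0|\zeta|^2/2N}$. This law is still centered Gaussian.

The first $m$ components give $y=(s+z)Q^{1/2}=0$. Here $s$ is the leading part of $NW$, with density proportional to $e^{-\beta_0\operatorname{tr}s^2/4N}$. The map $y\mapsto Q^{1/2}y$ turns the orthonormal linear forms that define $\mathcal E_\psi$ into forms independent of $Q$. It thus maps $\mathcal E_\psi\cap\mathcal S^m$ onto a fixed space, with Jacobian proportional to $(\det Q)^{\beta_0m/2}$. That space is the sum of the Hermitian matrices and the space $\mathfrak a$ of anti-Hermitian matrices orthogonal to the right multiplications by $\operatorname{Im}K$.

The anti-Hermitian part of the equation is $\alpha=0$. The Hermitian part sets $s=-z$, and the Jacobian of $s\mapsto Q^{1/2}sQ^{1/2}$ is $(\det Q)^{\beta_0(m-1)/2+1}$. The leading block therefore contributes

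$$(\det Q)^{\beta_0/2-1}\,p(Q)\,e^{-\beta_0\operatorname{tr}z^2/4N}. \tag{8}$$

Here $p(Q)$ is the density at $0$ of the nondegenerate Gaussian $\alpha\in\mathfrak a$, with $p=1$ if $\mathfrak a=0$. From now on $z$ and $h$ are conditioned on $\alpha=0$, and $h$ and $b$ are restricted to the orthogonal complement of $\psi K$ in $\mathcal S^m$.

The uniform measure on $\psi$ induces the measure $(\det Q)^{\beta_0(N-m+1)/2-1}dQ$. Collecting the factors, we obtain the exact expression

$$P_N(Q)\propto(\det Q)^{\beta_0-2}p(Q)\Big[\mathbb E\,e^{-\beta_0|\zeta|^2/2N}\Big]^{N-m}\,\mathbb E\Big[e^{-\beta_0\operatorname{tr}z^2/4N}\det\mathsf H\Big], \tag{9}$$

$$\mathsf H=\begin{pmatrix}h&B^T/\sqrt N\\ B/\sqrt N&H'\end{pmatrix}.$$

The rows of $B$ are $N-m$ independent copies of the reweighted $b$, and $H'$ is the remaining, unconditioned part of $H$. The matrices $h$, $B$ and $H'$ are independent.

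### C. The Limit of Large N

We tensor each space with $\mathbb C^2$, on which $\epsilon=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ acts. An operator $X$ is called self-dual if $\epsilon X$ is antisymmetric. For such operators we write

$$\operatorname{Tr}X=\tfrac12\operatorname{tr}X,\qquad \operatorname{Det}X=\operatorname{Pf}(\epsilon X)/\operatorname{Pf}\epsilon .$$

For a real symmetric matrix extended trivially to $\mathbb C^2$, $\operatorname{Det}$ is its ordinary determinant.

Let $\mathcal J$ be the space of Hermitian self-dual operators on $\mathcal S\otimes_{\mathbb R}\mathbb C^2$ that commute with $F$. For $F=\mathbb R$ these are the $n\times n$ quaternion Hermitian matrices. For $F=\mathbb C$, restriction to an eigenspace of $F$ identifies them with the $n\times n$ complex Hermitian matrices. Define

$$\mathcal K(X)=\mathbb E\,v^TXv,\qquad \Sigma(X)=\mathbb E\,b^TXb,\qquad \mathcal G=\{X\in\mathcal J:\ X^2=1,\ \operatorname{Tr}X=0\}.$$

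The set $\mathcal G$ is a compact Grassmannian, and $dX$ denotes its invariant probability measure. We write $\Sigma_N$ for $\Sigma$ computed with the reweighted $b$, so that $\Sigma_N\to\Sigma$.

*Averaging the determinant.* We write $\det\mathsf H$ as the Berezin integral of $\exp[\frac12(\theta,\chi)^T\epsilon\mathsf H(\theta,\chi)]$. The variables $\theta$ belong to the block $h$, and $\chi_1,\dots,\chi_{N-m}$ to $H'$. Put $Y_j=-\chi_j\chi_j^T\epsilon$. Anticommutation gives

$$\tfrac12\chi_j^T\epsilon X\chi_j=\operatorname{Tr}XY_j,\qquad(\chi_j^T\epsilon b\theta)^2=-\theta^T\epsilon\,b^TY_jb\,\theta,$$

$$(\chi_j^T\epsilon\tau\chi_k)^2=-2\operatorname{Tr}(\tau^TY_j\tau Y_k).$$

The laws of $w$, $v$ and $b$ are invariant under unit elements of $F$. The Gaussian averages therefore involve only the projection $Y$ of $\sum_jY_j$ onto the commutant of $F$. Averaging over $B$ and $H'$ and integrating over $\theta$, we find

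$$\mathbb E_{B,H'}\det\mathsf H=\int d\chi\;f_N(Y/N)\,\exp\Big[-\frac{\operatorname{Tr}Y^2}{2N}-\frac{\operatorname{Tr}Y\mathcal K(Y)}{2N^2}+\frac{\operatorname{Tr}TY}{N}\Big],$$

where $f_N(X)=\operatorname{Det}(h-\Sigma_N(X))$ is a polynomial of fixed degree.

The exponential of the two quadratic terms equals $\mathbb E_Xe^{i\operatorname{Tr}XY}$, where $X\in\mathcal J$ is Gaussian with covariance $(1+\mathcal K/N)/N$. This covariance is positive for large $N$. Integration by parts replaces $f_N(Y/N)$ by the operator $f_N(i\nabla/N)$ acting on the density of $X$. The $\chi$ integral can then be done:

$$\mathbb E_{B,H'}\det\mathsf H=\mathbb E_X\big[\tilde f_N(X)\operatorname{Det}(iX+T/N)^{N-m}\big]. \tag{10}$$

The coefficients of the polynomial $\tilde f_N(X)-f_N(-iX)$ are $O(1/N)$ times the largest coefficient of $f_N$.

*The saddle points.* Let $\kappa_N$ be the mean of $|\operatorname{Det}X|^{N-m}$ for the Gaussian with covariance $1/N$. It does not depend on $Q$. For every polynomial $f$ and every $T'\in\mathcal J$,

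$$\kappa_N^{-1}\,\mathbb E_X\big[f(X)\operatorname{Det}(iX+T'/N)^{N-m}\big]\longrightarrow\int_{\mathcal G}dX\,f(X)\,e^{\frac12\operatorname{Tr}X\mathcal K(X)-i\operatorname{Tr}T'X}. \tag{11}$$

To prove this, note that the weight defining $\kappa_N$ has uniformly distributed eigenvectors and eigenvalue density proportional to

$$\prod_r|x_r|^{N-m}e^{-Nx_r^2/2}\prod_{r<r'}|x_r-x_{r'}|^{4/\beta_0}.$$

The ratio of the two Gaussian densities is at most $Ce^{C\operatorname{Tr}X^2}$, and it tends locally uniformly to $e^{\frac12\operatorname{Tr}X\mathcal K(X)}$. Also, $|\operatorname{Det}(iX+T'/N)|\le\prod_r(|x_r|+\|T'\|/N)$. The region where some $|x_r|$ is a fixed distance from $1$ is therefore exponentially negligible.

Near a configuration with $k$ eigenvalues equal to $+1$ and $n-k$ equal to $-1$, the Vandermonde factor has order $N^{-[k(k-1)+(n-k)(n-k-1)]/\beta_0}$. Only $k=n/2$ survives, and these configurations form $\mathcal G$. Near $\mathcal G$ we have $\operatorname{Det}(iX)>0$ and $\operatorname{Det}(iX+T'/N)^{N-m}/\operatorname{Det}(iX)^{N-m}\to e^{-i\operatorname{Tr}T'X^{-1}}$. This proves (11).

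It follows that the last factor of (9), divided by $\kappa_N$, tends to

$$R(Q)=\int_{\mathcal G}dX\;e^{\frac12\operatorname{Tr}X\mathcal K(X)-i\operatorname{Tr}TX}\;\mathbb E\operatorname{Det}\big(h+i\Sigma(X)\big). \tag{12}$$

The preceding factor of (9) tends to $e^{-\beta_0\mathbb E|\zeta|^2/2}$. To pass to normalized densities, we need a uniform bound and the positivity of $R$.

*A uniform bound.* Let $q_1\ge\dots\ge q_m$ be the eigenvalues of $Q$. The matrix $\alpha$ is a fixed linear function of $Q^{1/2}(V_m+T)Q^{1/2}$. This congruence maps the support of $V_m$ onto itself, and its inverse has norm at most $1/q_m$. The covariance of $\alpha$ is thus at least $cq_m^2$. Hence $p(Q)$, the moments of $h$, and $\|\Sigma_N\|$ are bounded by constants times powers of $1/q_m$, uniformly in $N$.

Let $u_i\in\mathcal S$ be orthonormal eigenvectors of $Q$, and let $\Pi_i$ project onto $Fu_i$. Then

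$$\mathbb E|\zeta|^2=\sum_{i,j}\frac{q_i}{q_j}\,\mathbb E|\Pi_jvu_i|^2. \tag{13}$$

We may assume $m>1$. Some $k$ has $q_k/q_{k+1}\ge(mq_m)^{-1/m}$. By (G1) and compactness, $\sum_{i\le k<j}\mathbb E|\Pi_jvu_i|^2$ has a positive lower bound over all orthonormal bases. Therefore $\mathbb E|\zeta|^2\ge cq_m^{-1/m}$.

Since $\zeta$ is centered Gaussian, $\mathbb Ee^{-\beta_0|\zeta|^2/2N}\le(1+\beta_0\mathbb E|\zeta|^2/N)^{-1/2}$. For large $N$, the right side of (9) divided by $\kappa_N$ is thus at most

$$Cq_m^{-C}\big(1+cq_m^{-1/m}/N\big)^{-N/4}.$$

This expression decreases with $N$. It is bounded in $Q$ once $N\ge4Cm$.

*Positivity.* We first show that $\Sigma(1)=\mathbb E\,b^Tb$ is positive definite. Suppose that $b\eta=0$ almost surely, with $\eta_i=A\psi_i$. Then

$$\sum_iv_iA\psi_i=\sum_i\zeta_iA\psi_i=A\sum_iv_i\psi_i .$$

Thus $A$ commutes with $\mathcal T$, and (G2) gives $\eta\in\psi K$. On the complement of $\psi K$ this means $\eta=0$.

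Let $I$ be right multiplication by an imaginary unit of $K$, and put $X_0=I\otimes\epsilon\in\mathcal G$. Let $D(s)$ be the determinant of $\mathsf H$ as a complex matrix, with complex structure $I$, after $H'$ is replaced by $H'+s/N$. It is real for real $s$, and $D(0)^2=\det\mathsf H$.

The two eigenspaces of $X_0$ split $\operatorname{Det}$ into two such complex determinants. Hence $D(0)D(s)$ is $\operatorname{Det}\mathsf H$ with $H'$ replaced by $H'+s(1+X_0)/2N$. By (10) and (11), $\mathbb ED(s)^2/\kappa_N$ is bounded, and $\mathbb ED(0)D(s)/\kappa_N$ tends to the integral $R_s$ obtained by inserting $e^{-is\operatorname{Tr}X_0X/2}$ in (12).

If $R(Q)=0$, the Cauchy–Schwarz inequality gives $R_s=0$ for all real $s$, and hence for all complex $s$. But as $s\to i\infty$ the inserted weight concentrates at $X=X_0$, where

$$\operatorname{Det}\big(h+i\Sigma(X_0)\big)=\big|\det\nolimits_{\mathbb C}(h+i\Sigma(1))\big|^2>0 .$$

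This is a contradiction. Since $R(Q)$ is a limit of nonnegative numbers, $R(Q)>0$.

Dominated convergence and (4) now give our main result.

**Theorem.** *Let $H$ be the ensemble (3), satisfying (G), and consider a level at $E=0$. As $N\to\infty$, the law of $Q$ converges in total variation to the law on $\{Q>0,\ \operatorname{tr}Q=1\}$ with density*

$$P(Q)=C\,(\det Q)^{\beta_0-2}\;p(Q)\;e^{-\beta_0\mathbb E|\zeta|^2/2}\;R(Q). \tag{14}$$

*The factors are given by (8), (12) and (13), and $C\in(0,\infty)$ is fixed by normalization. The partial amplitudes converge in distribution, jointly with $Q$, to $M^{1/2}ZQ^{1/2}$, where $Z$ is independent of $Q$.*

We denote the average over (14) by $\langle\cdots\rangle$.

### D. The Width Distribution

Consider a lead whose correlation matrix has eigenvalues $\mu_c$. At fixed $Q$, Eq. (4) shows that its width is distributed as $\sum_{c,i}\mu_cq_i|Z_{ci}|^2$. This is the problem solved in Ref. [4], with $m$ times as many channels. The same observation was made for $m=2$ in Ref. [7].

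Let $\tau_1<\tau_2<\dots$ be the numbers $\beta_0/(2\mu_cq_i)$; coinciding values are treated by taking a limit. The conditional Laplace transform of the width is $\prod_k(1+s/\tau_k)^{-\beta_0/2}$. Inverting it along the negative axis gives

$$P(\Gamma)=\Big\langle\int\nu(d\tau)\,e^{-\tau\Gamma}\Big\rangle, \tag{15}$$

where

$$\nu=\sum_k\tau_k\prod_{l\ne k}\Big(1-\frac{\tau_k}{\tau_l}\Big)^{-1}\delta_{\tau_k}\qquad(\beta_0=2),$$

$$\nu(d\tau)=\frac1\pi\sum_j(-1)^{j-1}\mathbf 1_{(\tau_{2j-1},\tau_{2j})}(\tau)\prod_k\Big|1-\frac{\tau}{\tau_k}\Big|^{-1/2}d\tau\qquad(\beta_0=1).$$

### E. The Peak Height Distribution

If $M$ has no entries connecting the two leads, their widths are independent at fixed $Q$. Substituting $\Gamma^l=g(1+u)$ and $\Gamma^r=g(1+1/u)$, and integrating over $u>0$, gives the Bessel kernel of Ref. [4]:

$$P(g)=4g\Big\langle\iint\nu^l(d\tau)\,\nu^r(d\tau')\,e^{-(\tau+\tau')g}\Big[K_0(2g\sqrt{\tau\tau'})+\frac{\tau+\tau'}{2\sqrt{\tau\tau'}}K_1(2g\sqrt{\tau\tau'})\Big]\Big\rangle. \tag{16}$$

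For correlated leads, let $S$ be the diagonal matrix equal to $s_l$ on the left channels and $s_r$ on the right ones. By (4),

$$\mathcal L(s_l,s_r)\equiv\mathbb E\,e^{-s_l\Gamma^l-s_r\Gamma^r}=\Big\langle\prod_i\det\big(1+2q_iMS/\beta_0\big)^{-\beta_0/2}\Big\rangle .$$

The quadratic function $|x|^2\Gamma^l+|1-x|^2\Gamma^r$ of $x\in\mathbb C$ has minimum $g$ and leading coefficient $\Gamma^l+\Gamma^r$. A Gaussian integration over $x$ therefore gives the Laplace transform of $P(g)$ for arbitrary $M$ and $s>0$:

$$\mathbb E\,e^{-sg}=-\frac s\pi\int_{\mathbb C}d^2x\;\big[(\partial_{s_l}+\partial_{s_r})\mathcal L\big]\big(s|x|^2,\,s|1-x|^2\big). \tag{17}$$

## IV. Crossovers between Dyson's Classes

We now take $d=1$ and $T=0$, and let the real components of $v\in K$ be independent with variance $t>0$. The part of $v$ along $F$ is immaterial: it does not change $b$, $h$ or $\alpha$, and it only adds constants to the exponents in (12) and (14).

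Let $e_0=1,e_1,\dots,e_{m-1}$ be an $F$-basis of $K$ made of standard units. In the three cases below, the symmetries of the ensemble act on $Q$ as $SO(2)$, $SO(4)$ or $SU(2)$. We may therefore take $\psi_i=\sqrt{q_i}\,e_i$, with the $q_i$ now unordered and indexed from $0$.

Because $v$ is isotropic, the restrictions of $\mathbf v$ and $V_m$ to $(\psi K)^\perp$ are independent of $\mathbf v\psi$ and $V_m\psi$, and hence of $\zeta$ and $z$. The real components of $\zeta_i$ are independent with variance $t/q_i$. The vector $V_m\psi$ has variance $2t$ along $\psi$ and $t$ in the other directions of $\mathcal E_\psi$. The conditioned matrix $z$ is therefore Hermitian with weight

$$\exp\big[-\operatorname{tr}(Qz^2)/2t+(\operatorname{tr}Qz)^2/4t\big].$$

Its off-diagonal entries are independent, with variance $t/(q_i+q_j)$ per real component. Its diagonal has covariance $t(\delta_{ij}/q_i+1)$.

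By the derivation of (8), the integral of this weight is proportional to $(\det Q)^{\beta_0/2-1}p(Q)$. It equals a constant times $\prod_iq_i^{-1/2}\prod_{i<j}(q_i+q_j)^{-\beta_0/2}$. Including the Jacobian of diagonalization, Eq. (14) becomes

$$P(q)=C\,\delta\Big(\sum_iq_i-1\Big)\prod_iq_i^{(\beta_0-3)/2}e^{-\beta_0^2t/2q_i}\prod_{i<j}\Big(\frac{|q_i-q_j|}{\sqrt{q_i+q_j}}\Big)^{\beta_0}R(q). \tag{18}$$

For $K=\mathbb H$ we use $\mathbb H\otimes_{\mathbb R}\mathbb C^2\cong\mathbb C^2\otimes\mathbb C^4$, with left multiplication acting on the first factor. The form $\epsilon$ becomes $\epsilon\otimes(\epsilon\otimes\epsilon)$, and the symmetric form $\epsilon\otimes\epsilon$ is the identity in a suitable orthonormal basis. Hermitian self-dual operators are then $4\times4$ quaternion Hermitian matrices, and left multiplications are scalar matrices.

### A. From Orthogonal to Symplectic Symmetry

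Here $\beta_0=1$, $m=4$, and $t=\lambda^2/4$ in the notation of Ref. [10]. We have $\mathcal K(X)=4t\operatorname{Re}X$, with the real part taken entry by entry.

Let $O$ be a real $4\times3$ matrix with orthonormal columns perpendicular to $(\sqrt{q_j})$. The columns of $\operatorname{diag}(e_j)\,O$ span $(\psi K)^\perp$. Let $G$ be an independent $4\times4$ GSE matrix with diagonal variance $2$. Equation (12) reads

$$R(q)=\int dX\;e^{2t\operatorname{tr}(\operatorname{Re}X)^2}\;\mathbb E\operatorname{Det}\big(O^T\Omega\,O\big), \tag{19}$$

$$\Omega_{jk}=\big(\sqrt t\,G_{jk}-\bar e_jz_{jk}e_k\big)1_4+it\,\delta_{jk}\Big(\frac{\bar e_jXe_j}{q_j}+4\operatorname{Re}X\Big).$$

The integral runs over quaternion Hermitian matrices with eigenvalues $1,1,-1,-1$. The unit $i$ commutes with the quaternions, and $\operatorname{Det}$ is a $12\times12$ quaternion determinant. The Gaussian average is a finite sum by Wick's theorem.

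The principal spin $\mathsf g$-factors are $\mathsf g_a=4(q_0+q_a)-2$ for $a=1,2,3$ [10]. Equations (18) and (19) thus give their joint distribution for every $t>0$.

We can now derive the strong-coupling law proposed in Ref. [10]. Put $\mathcal D=O^T(Q^{-1}+4)O$ and multiply $O^T\Omega O$ on both sides by $(t\mathcal D)^{-1/2}$. Since $\|\mathcal D^{-1/2}O^TQ^{-1/2}\|\le1$, the result is the sum of three terms, with bounds uniform in $q$:

- the matrix $i1_3\otimes\operatorname{Re}X$;
- a matrix of norm at most $\|X-\operatorname{Re}X\|$;
- a Gaussian matrix with variances $O(1/t)$.

As $t\to\infty$, the weight in (19) concentrates on real $X$, where $\operatorname{Det}(i1_3\otimes X)=1$. Hence $R(q)=c(t)(\det\mathcal D)^4(1+o(1))$ uniformly in $q$.

The exponent in (18) has a unique maximum at $q_i=1/4$, where it equals $-8t-2t\sum_a\mathsf g_a^2$ to second order. By Laplace's method, the variables $x_a=\sqrt t\,\mathsf g_a$ have a limiting density proportional to

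$$\prod_{a<b}|x_a^2-x_b^2|\;e^{-2\sum_ax_a^2}.$$

This is the law of Ref. [10], including its scale $3/\lambda^2$ for the mean square $\mathsf g$-factor.

### B. Crossovers with a Single Invariant

The GOE–GUE and GUE–GSE crossovers both have $m=2$. We set

$$x=\frac1{4q_0q_1},\qquad a=2\beta_0^2t,$$

so that the exponential in (18) is $e^{-ax}$.

The complement of $\psi K$ is spanned by $(\sqrt{q_1},-e_1\sqrt{q_0})$. On this line $h$ is a real Gaussian with variance

$$2t+t\big(q_1^2/q_0+q_0^2/q_1+1\big)=4tx .$$

The element $b\in K$ has component variance $t/q_0$ along $F$ and $t/q_1$ along $Fe_1$. With $X_\pm=(X\pm e_1^TXe_1)/2$, this gives

$$\mathcal K(X)=\beta tX_+,\qquad \Sigma(X)=4\beta_0tx\,\big[X_++(q_1-q_0)X_-\big].$$

On $\mathcal G$ the matrices $X_\pm$ anticommute and satisfy $X_+^2+X_-^2=1$. The matrix in brackets therefore has square $1-X_-^2/x$, and its odd powers are traceless. Let $\pm y_1,\dots,\pm y_{\beta/2}$ be the eigenvalues of $X_-$. Then

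$$R\propto\int dX\;e^{-\beta t\sum_ky_k^2}\;\mathbb E\prod_{k=1}^{\beta/2}\big[h^2+(4\beta_0t)^2x(x-y_k^2)\big]. \tag{20}$$

*GOE–GUE.* The space $\mathcal G$ is a four-sphere and $X_-$ is the projection onto a plane. Thus $r=(1-y_1^2)^{1/2}$ has density $3r^2$ on $[0,1]$. Equations (18) and (20) give

$$P(x)\propto e^{-ax}\int_0^1dr\,r^2e^{-a(1-r^2)}\big[1+2a(x-1+r^2)\big].$$

Integration by parts yields

$$P(x)=ae^{-a(x-1)}\big[\phi+(x-1/a)(1-\phi)\big],\qquad\phi=\int_0^1e^{-a(1-r^2)}dr .$$

This is the known result of Refs. [6,7], which provides a check on the theorem.

*GUE–GSE.* Here $X=2UU^\dagger-1$, where $U$ is a uniform complex $4\times2$ frame, and $X_-=UU^\dagger-\bar UU^T$. The numbers $1-y_k^2$ are the squared singular values of $U^TU$. Thus the $y_k^2$ are distributed as the transmission eigenvalues $T_k$ of a $4\times4$ matrix from the circular orthogonal ensemble. Their density is proportional to $|T_1-T_2|(T_1T_2)^{-1/2}$ [19]. The weight in (20) is therefore

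$$\omega=|y_1^2-y_2^2|\,e^{-a(y_1^2+y_2^2)/2}\qquad\text{on }[0,1]^2 .$$

Put $\xi=a(x-1)$ and $u_k=1-y_k^2$. The remaining factors of (18) are proportional to $\sqrt{x-1}\,x^{-2}e^{-ax}dx$. Averaging (20) over $h$, we find

$$P(\xi)\propto\sqrt\xi\,e^{-\xi}\big[A_0(\xi^2+\xi+\tfrac34)+A_1(\xi+\tfrac12)+A_2\big],$$

with

$$A_0=\int\omega,\qquad A_1=a\int\omega\,(u_1+u_2),\qquad A_2=a^2\int\omega\,u_1u_2 .$$

These coefficients obey $6A_0+2A_1+A_2=2$. The identity holds at $a=0$. The $a$-derivative of its left side is the integral of the divergence of the field with components $\omega\,y_k(u_k+au_1u_2/2)$, which has no flux through the sides or the diagonal of the square.

Eliminating $A_2$, and evaluating $A_0$ by parts, we arrive at the normalized density

$$P(\xi)=\sqrt{\frac\xi\pi}\;e^{-\xi}\Big[2+A_0\Big(\xi^2+\xi-\frac{21}4\Big)+A_1\Big(\xi-\frac32\Big)\Big], \tag{21}$$

where $a=8t$ and

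$$A_0=\frac{2(1-e^{-a})}{a^2}-\frac2a\int_0^1e^{-a(1+y^2)/2}dy,\qquad A_1=2a\Big(A_0+\frac{dA_0}{da}\Big).$$

The weights to be used in (15)–(17) are $q_{0,1}=\frac12\big[1\pm\sqrt{\xi/(\xi+a)}\big]$. For uncorrelated leads, $P(g)$ is then a single integral over $\xi$ of a finite sum of Bessel functions.

As $a\to\infty$, Eq. (21) becomes a Maxwell distribution for $\sqrt\xi$. As $a\to0$ it becomes $\frac13\sqrt{\xi/\pi}\,e^{-\xi}(\xi^2+\xi+\frac34)$. This is the law of the inverse scaled fidelity susceptibility of the GUE [20], as first-order perturbation theory leads one to expect.

## V. Relation to Experiments and Conclusions

The isotropic GOE–GSE ensemble is the usual model of a metal grain with spin–orbit scattering [10,11]. There the $\mathsf g$-factors of a level, including the sign of their product, determine the $q_i$. By (15) and (16) they also determine the conditional distribution of its peak height. This relation could be tested by measuring both quantities on the same levels.

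In a GaAs dot the leading spin–orbit term conserves one spin component [8,17]. When that term is strong, the remaining terms drive the GUE–GSE crossover described by (21). When it is not, or when an orbital field is applied, the general formula (14) applies.

Our derivation concerns Gaussian ensembles, a single level at the band center, and the constant-interaction formula (1). We have not proved universality for non-Gaussian models. Condition (G) also excludes a Zeeman term that is the only source of time-reversal breaking. In the GOE–GSE case, we have not reduced the finite-dimensional integral (19) to named special functions.

Within this setting, the multichannel width and peak distributions are now determined at intermediate spin–orbit coupling. The leads enter only through the correlation matrix $M$, and the symmetry breaking enters only through the density (14).
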